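# Detecting Interquantile Differences below the Root-n Scale in Spatial Quantile Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interquantile shrinkage in the spatial quantile autoregressive (SQAR) model tries to decide which of the spatial lag parameters $\lambda_1,\dots,\lambda_K$ coincide. We ask how small a difference can be detected when each quantile is conditional on the responses at all other sites. The answer is in general not $n^{-1/2}$. An exact identity between neighbouring sites forces all $\lambda_k$ to have the same sign and the same order of magnitude $\lambda$. It also gives an explicit estimator of the ratios $\lambda_k/\lambda_l$. For sparse weight matrices the error is of order $\min\{n^{-1/3},(n|\lambda|)^{-1/2}\}$, however small $\lambda\neq0$ is. The detection boundary for interquantile differences is therefore $\min\{|\lambda|n^{-1/3},(|\lambda|/n)^{1/2}\}$. We prove matching lower bounds by constructing random fields that satisfy the model exactly. In a single large group the lag parameters cannot be estimated consistently, but their ratios can still be estimated at rate $n^{-1/3}$. No mixing or Markov assumption is needed.

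*Key words:* Spatial quantile autoregressive models; Interquantile commonality; Conditional specification; Minimax rate; Stein kernel

## 1 Introduction

Observations at neighbouring locations tend to move together, and the spatial autoregression of Cliff and Ord (1973) summarizes this by one lag parameter. Quantile regression (Koenker and Bassett, 1978) allows that parameter to change with the quantile level. Su and Yang (2011) studied a simultaneous-equation model of this kind by instrumental variables. Dong, Hou and Song (2021) defined the SQAR model by requiring $K$ quantiles of each response, given all the other responses, to be linear in the spatial lag.

A basic task is to find the levels that share a slope. Koenker and Bassett (1982) used Wald tests. Jiang, Wang and Bondell (2013) and Jiang, Bondell and Wang (2014) penalized the differences between adjacent levels. Dong, Hou and Song (2021) brought these penalties to the SQAR model and stated oracle properties for fixed differences. All these methods rest on root-$n$ estimates of the individual slopes, so they work at resolution $n^{-1/2}$. It seems not to have been asked whether this is the right resolution for a spatial lag.

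There is a reason to doubt it. Each variable is a response in its own equation and a regressor in the equations of its neighbours, and all the equations must describe one joint law. In Gaussian conditional autoregressions this imposes a symmetry on the coefficients (Besag, 1974). Arnold, Castillo and Sarabia (1999) give a general account of such compatibility problems. Quantile graphical models are fitted one variable at a time (Ali, Kolter and Tibshirani, 2016; Belloni, Chen and Chernozhukov, 2016), and the first of these papers notes that a compatible joint law need not exist. To our knowledge, compatibility has not been used to compare quantile levels.

We show that it changes the rate. With a bounded number of neighbours and lag parameters of size $\lambda\ne0$, the detection boundary for $\lambda_k-\lambda_l$ is
$$
\min\left\{|\lambda|\,n^{-1/3},\ \sqrt{|\lambda|/n}\right\}.
$$
This is $o(n^{-1/2})$ whenever $\lambda\to0$. In one large group there is a gain even at fixed $\lambda$: a nonzero difference cannot be estimated consistently, yet one can consistently decide whether the difference is zero.

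Section 2 gives the identity, the estimator and the lower bounds. Section 3 lists the computational steps, Section 4 works out examples, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Spatial Quantile Autoregressive Model

Let $Y=(Y_1,\dots,Y_n)^T$, let $W=(w_{ij})$ be a known weight matrix, and put $U_i=\sum_jw_{ij}Y_j$. The covariates $x_i\in\mathbb R^p$ have first entry 1 and are nonrandom. For random covariates, read everything conditionally on the whole design. Write $\mathcal F_{-i}$ for the $\sigma$-field of all responses except $Y_i$, and $\mathcal F_{-ij}$ for that of all except $Y_i$ and $Y_j$.

For fixed levels $0<\tau_1<\dots<\tau_K<1$, the model of Dong, Hou and Song (2021, equation (2.8)) is
$$
Q_{\tau_k}(Y_i\mid\mathcal F_{-i})=q_{ik}:=\lambda_kU_i+x_i^T\beta_k,\qquad i\le n,\quad k\le K. \tag{2.1}
$$
Put $\varepsilon_{ik}=Y_i-q_{ik}$, $\psi_k(u)=\tau_k-I(u\le0)$ and $\rho_k(u)=u\psi_k(u)$. The parameters and the law may change with $n$. For a constant $L\ge2$ we assume the following.

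- **(A1)** $Y$ has a joint density on $[-1,1]^n$. Almost surely, the conditional density $f_i$ of $Y_i$ given $\mathcal F_{-i}$ is $L$-Lipschitz on $\mathbb R$ and satisfies $f_i(q_{ik})\ge1/L$ for all $k$.
- **(A2)** $W$ is nonnegative, with zero diagonal and unit row sums, and $|\lambda_k|\le1-1/L$.
- **(A3)** $\|x_i\|\le L$, and the eigenvalues of $n^{-1}\sum_ix_ix_i^T$ are at least $1/L$.

Condition (A1) is the Lipschitz form of the density condition of Dong, Hou and Song (2021), with bounded responses added. Some restriction on the support is unavoidable, because quantile lines with different slopes cross.

Throughout, $c$ and $C$ denote positive constants that depend only on the levels, on $p$, and on the constants in the assumptions. The symbols $O_p$ and $o_p$ are uniform over the laws under consideration.

### 2.2 An Identity between Quantile Levels

Define
$$
D_{kl}(u,v;b)=\psi_l(v)\{\psi_k(u+bv)-\psi_k(u)\}. \tag{2.2}
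$$
This quantity vanishes unless $|u|\le|bv|$. When it is nonzero it has the sign of $b$.

**Theorem 2.1.** *Assume (2.1), (A1) and (A2). For all $i\ne j$ and all $k,l$,*
$$
E\{D_{kl}(\varepsilon_{ik},\varepsilon_{jl};\lambda_kw_{ij})\mid\mathcal F_{-ij}\}
=E\{D_{lk}(\varepsilon_{jl},\varepsilon_{ik};\lambda_lw_{ji})\mid\mathcal F_{-ij}\}. \tag{2.3}
$$
*The two sides equal $\lambda_kw_{ij}M_{ij}^{kl}$ and $\lambda_lw_{ji}M_{ji}^{lk}$, where $c\le M_{ij}^{kl}\le C$ and*
$$
\left|M_{ij}^{kl}-E\{f_i(q_{ik})\rho_l(\varepsilon_{jl})\mid\mathcal F_{-ij}\}\right|\le C(|\lambda_k|w_{ij}+|\lambda_l|w_{ji}). \tag{2.4}
$$
*Consequently, if one lag parameter is nonzero, then $c\le\lambda_k/\lambda_l\le C$ for all $k,l$, and $w_{ij}\le Cw_{ji}$ for all $i,j$.*

Thus the model does not allow a spatial effect that is present in a tail and absent at the median. Nor does it allow a nonzero effect when some link of $W$ is unreciprocated, as often happens with nearest-neighbour weights.

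The next theorem shows that there is no further restriction on the ratios. It uses the following condition, which holds for symmetric $W$ and for row-normalized adjacency matrices of bounded degree.

- **(A4)** For a constant $H\ge2$ there are $\pi_i\in[1,H]$ with $\pi_iw_{ij}=\pi_jw_{ji}$.

**Theorem 2.2.** *Let $W$ be as in (A2) and (A4), and let $T_1,\dots,T_K\in[1/H,H]$. Suppose that each sequence $-1,x_i^T\beta_1,\dots,x_i^T\beta_K,1$ increases by at least $1/H$ at every step. There are constants $\vartheta_0>0$ and $L_0$, depending only on $H$ and the levels, and densities $\phi_i$ with the following property. For every $|\vartheta|\le\vartheta_0$, the law with density proportional to*
$$
\exp\Big(\frac\vartheta2\sum_{i,j}\pi_iw_{ij}y_iy_j\Big)\prod_i\phi_i(y_i) \tag{2.5}
$$
*satisfies (2.1) with $\lambda_k=\vartheta T_k$, and satisfies (A1) and (A2) with $L=L_0$.*

The form (2.5) is an auto-model in the sense of Besag (1974). The work lies in choosing $\phi_i$ so that $K$ quantiles of its exponential tilts are exactly linear in the tilting parameter. If one quantile is linear for all real tilts, the density must be normal (Letac, Mattner and Piccioni, 2018; Piccioni, Kołodziejek and Letac, 2018). We need linearity only on a bounded interval.

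### 2.3 Estimation of the Interquantile Ratios

We treat two designs. The second is one block of the group matrix of Case (1991).

- **(S)** *Sparse weights.* Each row and column of $W$ has at most $d$ nonzero entries, with $d$ fixed.
- **(G)** *One group.* $w_{ij}=1/(n-1)$ for all $i\neq j$.

Suppose that $\lambda_1\ne0$. Put $R_{kl}=\lambda_k/\lambda_l$ and
$$
r_n(\lambda)=\min\{n^{-1/3},(n|\lambda|)^{-1/2}\}.
$$
We write $r_n=r_n(\lambda_1)$ in design (S) and $r_n=n^{-1/3}$ in design (G).

#### 2.3.1 Pilot Estimator

Let $z_i=(U_i,x_i^T)^T$ in design (S) and $z_i=x_i$ in design (G). Let
$$
\hat\theta_k\in\arg\min_\theta\sum_i\rho_k(Y_i-z_i^T\theta). \tag{2.6}
$$
No instrument is needed, since $z_i$ is $\mathcal F_{-i}$-measurable.

In design (S), put $\nu_k=1$ and $\theta_k^*=(\lambda_k,\beta_k^T)^T$, and let $\hat\lambda_k$ be the first entry of $\hat\theta_k$. In design (G) the intercept absorbs the group total, and we put
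$$
\nu_k=1+\frac{\lambda_k}{n-1},\qquad
\theta_k^*=\nu_k^{-1}\Big\{\beta_k+(\nu_k-1)\Big(\sum_jY_j\Big)(1,0,\dots,0)^T\Big\}.
$$
In both designs,
$$
\nu_k(Y_i-z_i^T\theta)=\varepsilon_{ik}-z_i^T\gamma,\qquad\text{where }\gamma=\nu_k(\theta-\theta_k^*). \tag{2.7}
$$

**Proposition 2.1.** *Under (2.1) and (A1)–(A3), in either design, $\hat\theta_k-\theta_k^*=O_p(n^{-1/2})$.*

#### 2.3.2 Ratio Estimator and Fusion Rule

Let $\tilde\theta_k=\hat\theta_k+n^{-1/2}\zeta_k$, where the $\zeta_k$ are uniform on the unit cube and are independent of each other and of the data. This perturbation is a variant of Le Cam's discretization of a pilot estimator (van der Vaart, 1998, Section 5.7). Put $\tilde\varepsilon_{ik}=Y_i-z_i^T\tilde\theta_k$.

In design (S), let $\tilde\lambda_k$ be the first entry of $\tilde\theta_k$. Take $h_k=\tilde\lambda_k$ if $|\tilde\lambda_k|>n^{-1/3}$, and $h_k=n^{-1/3}$ otherwise. In design (G), take $h_k=n^{2/3}$. Define
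$$
\hat A_{kl}=\frac1{nh_k}\sum_{i\ne j}D_{kl}(\tilde\varepsilon_{ik},\tilde\varepsilon_{jl};h_kw_{ij}),\qquad
\hat R_{kl}=\frac{\hat A_{lk}}{\hat A_{kl}}, \tag{2.8}
$$
with $\hat R_{kl}=1$ if the denominator vanishes.

The statistic $\hat A_{kl}$ is a weighted density estimate with window $|h_k|w_{ij}$. When $h_k$ is close to $\lambda_k$, identity (2.3) makes the smoothing biases cancel in the ratio. When that window would be too narrow, we widen it to order $n^{-1/3}$ and use the Lipschitz condition.

**Theorem 2.3.** *Under (2.1) and (A1)–(A3), in either design,*
$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup P\big(|\hat R_{kl}-R_{kl}|>t\,r_n\big)=0.
$$
*The supremum is over all laws that satisfy the assumptions and have $\lambda_1\ne0$.*

Let $\mathcal A=\{k<K:\lambda_{k+1}\ne\lambda_k\}$. Put $\hat r_n=(n|h_1|)^{-1/2}$ in design (S) and $\hat r_n=n^{-1/3}$ in design (G). For any sequence $t_n\to\infty$, define
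$$
\hat{\mathcal A}=\{k<K:|\hat R_{k+1,k}-1|>t_n\hat r_n\}. \tag{2.9}
$$

**Theorem 2.4.** *Under the conditions of Theorem 2.3, the following hold.*

1. ***Selection.*** *$P(\hat{\mathcal A}=\mathcal A)\to1$, uniformly over the laws with $|\lambda_{k+1}-\lambda_k|\ge2t_n|\lambda_k|r_n$ for all $k\in\mathcal A$.*
2. ***Pooling.*** *In design (S), $\hat R_{kl}\hat\lambda_l-R_{kl}\hat\lambda_l=O_p\{(|\lambda_1|+n^{-1/2})r_n\}$. This is $o_p(n^{-1/2})$ if $\lambda_1\to0$.*

By part 2, when $\lambda_1\to0$, any fixed weighted average of $\hat R_{k1}\hat\lambda_1,\dots,\hat R_{kK}\hat\lambda_K$ is asymptotically equivalent to the same average formed with the true ratios. Hence even levels with different slopes can be pooled. The oracle of a fusion penalty pools only equal slopes.

The ratios are undefined when all $\lambda_k$ vanish. In design (S) this case can be included by setting $\hat{\mathcal A}=\emptyset$ whenever $|\hat\lambda_1|\le t_nn^{-1/2}$. By Proposition 2.1, part 1 then holds over the laws with $\lambda_1=0$ or $|\lambda_1|\ge2t_nn^{-1/2}$.

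### 2.4 Lower Bounds

Write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

**Theorem 2.5.** *Let $W$ be as in (A2) and (A4). There are positive constants $\lambda_*,L_1,n_0,C$, depending only on $H$ and the levels, such that the following holds. Let $n\ge n_0$, $0<|\lambda|\le\lambda_*$, $0<\epsilon\le1$ and $1\le k_0<K$. Then there are laws $P_0$ and $P_1$ that satisfy (2.1), (A1) and (A2) with $L=L_1$, have the same $\beta_k$, and are such that*
$$
\lambda_k=\lambda\ \text{ under }P_0,\qquad
\lambda_k=\lambda\{1+\epsilon\,r_n(\lambda)I(k>k_0)\}\ \text{ under }P_1,
$$
*and $\mathrm{TV}(P_0,P_1)\le C\epsilon$.*

Every test of $P_0$ against $P_1$ therefore has error probabilities summing to at least $1-C\epsilon$. Every estimator of $R_{k_0+1,k_0}$ errs by at least $\epsilon r_n(\lambda)/2$ with probability at least $(1-C\epsilon)/2$ under one of the two laws.

So, in design (S) under (A4) and with $L\ge L_1$, the rates of Theorems 2.3 and 2.4(1) are optimal at every $0<|\lambda_1|\le\lambda_*$. In design (G), the rate $n^{-1/3}$ cannot be improved uniformly in $\lambda_1$.

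The common scale of the lag parameters behaves differently from their ratios.

**Proposition 2.2.** *Let $W$ be as in (A2) and (A4), and let $T_k\in[1/H,H]$. There are laws $P^\vartheta$, $|\vartheta|\le c$, that satisfy (2.1) with $\lambda_k=\vartheta T_k$, satisfy (A1) and (A2) with a fixed $L$, and obey*
$$
\mathrm{TV}(P^\vartheta,P^{\vartheta'})\le C\sqrt n\,|\vartheta-\vartheta'|.
$$
*In design (G) they can be chosen so that $\mathrm{TV}(P^\vartheta,P^{\vartheta'})\le2|\vartheta-\vartheta'|$ for every $n\ge2$.*

In one large group, then, there is no consistent estimator of $\lambda_k$, of its sign, or of a nonzero $\lambda_k-\lambda_l$. A similar loss of information in large groups is known for mean regression (Lee, 2004). Theorem 2.3 shows that the ratios are not lost.

## 3 Computation

The procedure requires $K$ ordinary quantile regressions and, for each pair of levels compared, one pass over the links of $W$.

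*Step 1.* Solve (2.6) at each level.

*Step 2.* Add the uniform perturbations, and compute the residuals $\tilde\varepsilon_{ik}$ and the numbers $h_k$.

*Step 3.* Find the links $(i,j)$ at which exactly one of $\tilde\varepsilon_{ik}$ and $\tilde\varepsilon_{ik}+h_kw_{ij}\tilde\varepsilon_{jl}$ is positive. Sum $|\psi_l(\tilde\varepsilon_{jl})|$ over these links and divide by $n|h_k|$. The result is $\hat A_{kl}$.

*Step 4.* Form $\hat R_{kl}$, and fuse levels $k$ and $k+1$ unless $k$ belongs to the set (2.9).

## 4 Examples

The examples below follow from the theorems. We report no numerical experiments.

**Example 1.** In design (S) under (A4), with $0<|\lambda_1|\le\lambda_*$, the optimal rates are as follows.

| Size of $\lambda_1$ | Error in $\lambda_k/\lambda_l$ | Detection boundary for $\lambda_k-\lambda_l$ |
|---|---|---|
| constant | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/4}$ | $n^{-3/8}$ | $n^{-5/8}$ |
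| $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/3}$ |
| $n^{-1/2}$ | $n^{-1/3}$ | $n^{-5/6}$ |

**Example 2.** Take $W$ symmetric, $\pi_i=1$ and $x_i^T\beta_k=a_k$. The construction of (2.5) then uses one density $\phi$, with mean $\mu$. Evaluating the equation $\phi=\Gamma_k\phi$ of Appendix A.2 at $a_k$ gives
$$
\lambda_k=\vartheta\,\frac{\int\rho_k(y-a_k)\phi(y)\,dy}{\phi(a_k)}
=\vartheta\,\frac{\int_{a_k}^1(y-\mu)\phi(y)\,dy}{\phi(a_k)}.
$$
The last fraction is the Stein kernel of $\phi$ (Stein, 1986) at its $\tau_k$-quantile. As $\vartheta\to0$, the marginal density of each response tends to $\phi$. This explains why the ratios remain estimable when the dependence is too weak to detect: they are recorded in the shape of the marginal law.

**Example 3.** Dong, Hou and Song (2021) simulate with a weight matrix made of equal groups of size $m$. For fixed $m$ this is design (S). If $m\to\infty$, one group conditioned on the others satisfies (2.1) and (A1) in design (G). Provided (A3) holds within that group, it alone gives the ratios with error $O_p(m^{-1/3})$.

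## 5 Conclusion and discussion

In model (2.1), the equations at neighbouring sites tie the quantile levels together. Using these ties gives an optimal detection boundary, which lies below $n^{-1/2}$ for weak dependence. It also makes interquantile commonality testable in a single large group.

The gain requires (2.1) to hold at both ends of each link. It does not apply to the simultaneous-equation model of Su and Yang (2011), and we claim no robustness to misspecification. The lower bounds are proved under (A4) and for $|\lambda|\le\lambda_*$. We have not determined the optimal rate at a fixed $\lambda$ in design (G), or for neighbourhood sizes between the two designs.

## Appendix

By (A1), almost surely $f_i\le L$, $|q_{ik}|\le1$ and $E\{\psi_k(\varepsilon_{ik})\mid\mathcal F_{-i}\}=0$. It follows that $|x_i^T\beta_k|\le2$, so the residuals are bounded on the whole cube $[-1,1]^n$.

### A.1 Proof of Theorem 2.1

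**Lemma 1.** *Let $b,b'$ be constants with $bb'<1$. Let $u=Y_i-q$ and $v$ be bounded, and suppose that $q$ and $V=(v+b'u)/(1-bb')$ are $\mathcal F_{-i}$-measurable. Then*
$$
E\{D_{kl}(u,v;b)\mid\mathcal F_{-i}\}=b\,\rho_l(V)\int_0^1f_i(q-tbV)\,dt. \tag{A.1}
$$

*Proof.* We have $u+bv=(1-bb')(u+bV)$. So the difference in braces in (2.2) equals $I(u\le0)-I(u\le-bV)$. If it is nonzero, then $u=-tbV$ for some $t\in[0,1]$. In that case $v=\{1-(1-t)bb'\}V$, which has the sign of $V$. Hence
$$
D_{kl}(u,v;b)=\psi_l(V)\{I(u\le0)-I(u\le-bV)\}.
$$
Integrating against $f_i$ gives (A.1). ∎

Take $u=\varepsilon_{ik}$, $v=\varepsilon_{jl}$, $b=\lambda_kw_{ij}$ and $b'=\lambda_lw_{ji}$. Then $1-bb'\ge1/L$. The variable $Y_j$ cancels from $u+bv$, so
$$
E\{\psi_l(v)\psi_k(u+bv)\mid\mathcal F_{-j}\}=0.
$$
Likewise $Y_i$ cancels from $v+b'u$. Both sides of (2.3) therefore equal $-E\{\psi_k(u)\psi_l(v)\mid\mathcal F_{-ij}\}$.

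By Lemma 1, the left side of (2.3) is $bM_{ij}^{kl}$, where
$$
M_{ij}^{kl}=E\Big\{\rho_l(V)\int_0^1f_i(q_{ik}-tbV)\,dt\ \Big|\ \mathcal F_{-ij}\Big\}. \tag{A.2}
$$
We have $|V|\le C$, and $f_i\ge1/(2L)$ within distance $1/(2L^2)$ of $q_{ik}$. So the integral lies in $[c,L]$.

The coefficient of $Y_j$ in $V$ is 1, which gives $P\{|V|\le1/(4L)\mid\mathcal F_{-j}\}\le1/2$. Thus $E\{\rho_l(V)\mid\mathcal F_{-ij}\}\ge c$, and $c\le M_{ij}^{kl}\le C$. The bound (2.4) follows from $|V-v|\le C|b'|$ and the Lipschitz property of $f_i$.

Finally, let $\lambda_k\ne0$ and $w_{ij}>0$. By (2.3), $\lambda_lw_{ji}/(\lambda_kw_{ij})\in[c,C]$ for every $l$. The case $l=k$ bounds $w_{ji}/w_{ij}$ above and below. The general case then bounds $\lambda_l/\lambda_k$. ∎

### A.2 Proof of Theorem 2.2

Put $\sigma=1/(8H)$. Fix points $-1=a_0<a_1<\dots<a_{K+1}=1$ with gaps at least $8\sigma$, and numbers $\kappa_k\in[H^{-2},H]$. For $|q|\le1$ define
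$$
\Gamma_k\phi(q)=\frac1{\kappa_k}\int_{-1}^1\rho_k(y-q)\,e^{(q-a_k)(y-q)/\kappa_k}\,\phi(y)\,dy.
$$
The kernel is bounded, and it is Lipschitz in $q$ and in $\kappa_k$. In particular, $\|\Gamma_ku\|_\infty+\mathrm{Lip}(\Gamma_ku)\le C\|u\|_1$.

#### A.2.1 Two Lemmas

**Lemma 2.** *Let $\phi$ be a continuous density, positive on $(-1,1)$, with $\tau_k$-quantile $a_k$. Suppose that $\phi=\Gamma_k\phi$ on $[a_k-\eta,a_k+\eta]$, where $\eta\le\sigma$. Then, for $|\kappa_kt|\le\eta$, the density proportional to $e^{ty}\phi(y)$ has $\tau_k$-quantile $a_k+\kappa_kt$.*

*Proof.* Put $q=a_k+\kappa_kt$ and
$$
G(t)=\int\psi_k(y-q)\exp\{t(y-a_k)-\kappa_kt^2/2\}\,\phi(y)\,dy.
$$
The exponent equals $t(y-q)+\kappa_kt^2/2$, and its derivative in $t$ is $y-q$. Differentiating, and including the contribution of the jump at $y=q$, we get
$$
G'(t)=\kappa_ke^{\kappa_kt^2/2}\{\Gamma_k\phi(q)-\phi(q)\}=0.
$$
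Since $G(0)=0$, we have $G(t)=0$. ∎

For $0\le m\le K$, let $J_m=(a_m,a_{m+1})$. Let $\omega_m$ be the triangular density of half-width $\sigma$ centred at the midpoint of $J_m$.

For $\eta\le\sigma$, let $I_k=[a_k-2\eta,a_k+2\eta]$. Let $\chi_k$ be the trapezoidal function that equals 1 on $[a_k-\eta,a_k+\eta]$ and 0 outside $I_k$. The supports of the $\omega_m$ and the $\chi_k$ are disjoint and lie in $[-1+3\sigma,1-3\sigma]$.

**Lemma 3.** *There is a constant $\eta_1\in(0,\sigma]$ with the following property. Let $0<\eta\le\eta_1$, let $\varphi$ be a Lipschitz density on $[-1,1]$, and put $\delta=\max_k\sup_{I_k}|\Gamma_k\varphi-\varphi|$. Then there is a function $u$, with integral zero on every $J_m$, such that:*

1. *on $I_k$, we have $\varphi+u=(1-\chi_k)\varphi+\chi_k\Gamma_k(\varphi+u)$ and $|u|\le C\delta$;*
2. *on the supports of the $\omega_m$ we have $|u|\le C\eta\delta$, and $u$ vanishes outside these supports and the $I_k$;*
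3. *$\|u\|_1\le C\eta\delta$ and $\mathrm{Lip}(u)\le C\{1+\mathrm{Lip}(\varphi)+\delta/\eta\}$.*

*Proof.* For $u\in L^1[-1,1]$, put $v_k=\Gamma_k(\varphi+u)-\varphi$ and
$$
\Phi(u)=\sum_k\chi_kv_k-\sum_m\omega_m\int_{J_m}\sum_k\chi_kv_k.
$$
Then $\|\Phi(u)-\Phi(u')\|_1\le C\eta\|u-u'\|_1$ and $\|\Phi(0)\|_1\le C\eta\delta$. For small $\eta_1$, the contraction principle gives a fixed point $u$ with $\|u\|_1\le C\eta\delta$.

At this point $|v_k|\le C\delta$ on $I_k$, and $\mathrm{Lip}(v_k)\le C(1+\eta\delta)+\mathrm{Lip}(\varphi)$. All the assertions now follow from $u=\Phi(u)$ and $\mathrm{Lip}(\chi_k)=1/\eta$. ∎

#### A.2.2 Construction of the Field

Put $\tau_0=0$, $\tau_{K+1}=1$ and $\epsilon_0=\frac12\min_m(\tau_{m+1}-\tau_m)$. Let $\varphi$ be $\epsilon_0(1-|y|)$ plus the positive multiples of the $\omega_m$ that give $J_m$ the mass $\tau_{m+1}-\tau_m$. Then $\varphi\ge c$ on all the supports above. Also $\Gamma_k\varphi\ge c$ and $\delta\le C$.

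Apply Lemma 3 with a small constant $\eta=\eta_0$, and put $\phi=\varphi+u$. We have $\Gamma_k\phi\ge c-C\eta_0$. If $\eta_0$ is small enough, parts 1 and 2 of the lemma give $\phi\ge c/2$ on all the supports.

Thus $\phi$ is a density that is positive on $(-1,1)$, vanishes at $\pm1$, and has Lipschitz constant at most $C$. Its $\tau_k$-quantile is $a_k$, and $\phi=\Gamma_k\phi$ on $[a_k-\eta_0,a_k+\eta_0]$.

Let $\phi_i$ be this density for $a_k=x_i^T\beta_k$ and $\kappa_k=T_k/\pi_i$. By (A4), the conditional density of $Y_i$ under (2.5) is proportional to $\exp(\vartheta\pi_iU_iy)\phi_i(y)$. For $|\vartheta|\le\vartheta_0:=\eta_0/H$, Lemma 2 shows that its $\tau_k$-quantile is $x_i^T\beta_k+\vartheta T_kU_i$.

The tilt is bounded, and this quantile lies where $\phi_i\ge c/2$. So (A1) holds with a constant $L_0\ge2$. Condition (A2) holds because $|\lambda_k|\le\eta_0\le1/2$. ∎

### A.3 Proof of Proposition 2.1

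#### A.3.1 Two Lemmas

The first lemma takes the place of a mixing condition. It is a form of the second-moment argument used for pseudolikelihood by Chatterjee (2007).

**Lemma 4.** *Let $Z=\sum_a\xi_a$ be a finite sum of bounded functions of $Y\in[-1,1]^n$. For each $a$, let $S_a$ be a set of sites, and let $Z^a$ be the value of $Z$ when the responses in $S_a$ are replaced by 0. Suppose that $E(\xi_a\mid Y_j,\,j\notin S_a)\le\delta_a$ for constants $\delta_a$. Then, with $\bar\delta=\sum_a\delta_a$,*
$$
E(Z-\bar\delta)_+^2\le\sum_aE\{(|\xi_a|+|\delta_a|)\,|Z-Z^a|\}.
$$

*Proof.* The left side equals $\sum_aE\{(\xi_a-\delta_a)(Z-\bar\delta)_+\}$. If $Z$ is replaced by $Z^a$ in the $a$th term, that term becomes nonpositive, by conditioning. The replacement changes $(Z-\bar\delta)_+$ by at most $|Z-Z^a|$. ∎

**Lemma 5.** *Let $\ell,\ell'$ be affine functions of $Y$, and let $i\ne i'$. Suppose that the coefficients of $Y_i$ in $\ell$ and of $Y_{i'}$ in $\ell'$ are at least $1/2$. Suppose also that the coefficient of $Y_{i'}$ in $\ell$ is at most $C/n$ in absolute value. Then*
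$$
P(|\ell'|\le s')\le Cs',\qquad P(|\ell|\le s,\ |\ell'|\le s')\le C(s+1/n)s'.
$$

*Proof.* The first bound holds conditionally on $\mathcal F_{-i'}$, because $f_{i'}\le L$. For the second, delete the $Y_{i'}$ term from $\ell$ and enlarge $s$ by $C/n$. Then condition first on $\mathcal F_{-i'}$ and next on $\mathcal F_{-i}$. ∎

#### A.3.2 Root-n Consistency

Drop the index $k$, and put $t_i=n^{-1/2}z_i^Ts$. By (2.7), it suffices to show that the minimizers of
$$
\Lambda(s)=\sum_i\{\rho(\varepsilon_i-t_i)-\rho(\varepsilon_i)\}
$$
are $O_p(1)$. The identity of Knight (1998) gives $\Lambda(s)=-s^T\Xi+\sum_iN(\varepsilon_i,t_i)$, where
$$
\Xi=n^{-1/2}\sum_iz_i\psi(\varepsilon_i),\qquad N(u,t)=\int_0^t\{I(u\le v)-I(u\le0)\}\,dv.
$$
Note that $0\le N(u,t)\le|t|\,I(|u|\le|t|)$.

*The linear term.* Apply Lemma 4, with $S_i=\{i\}$ and $\delta_i=0$, to each coordinate $Z$ of $\pm\sum_iz_i\psi(\varepsilon_i)$. In design (S), at most $d+1$ terms involve $Y_i$, so $|Z-Z^i|\le C$. In design (G),
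$$
|Z-Z^i|\le C+C\sum_{j\ne i}I(|\varepsilon_j|\le C/n),
$$
which has bounded mean. In both designs, therefore, $E\|\Xi\|^2\le C$.

*The remainder.* Fix $s$, and allow $C$ to depend on it. Put $\xi_i=t_i^2/(4L)-N(\varepsilon_i,t_i)$ and $Z=\sum_i\xi_i$. For large $n$, (A1) gives $E(\xi_i\mid\mathcal F_{-i})\le0$. Also
$$
|\xi_i|\le C/n+Cn^{-1/2}I(|\varepsilon_i|\le Cn^{-1/2}).
$$
In design (S) we have $|Z-Z^i|\le Cn^{-1/2}$. For design (G), note that $N(\cdot,t)$ is 1-Lipschitz apart from a jump of size $|t|$ at zero. Hence
$$
|Z-Z^i|\le Cn^{-1/2}+C\sum_{j\ne i}\big\{n^{-1}I(|\varepsilon_j|\le Cn^{-1/2})+n^{-1/2}I(|\varepsilon_j|\le C/n)\big\}.
$$
By Lemma 5, $E(|\xi_i||Z-Z^i|)\le Cn^{-3/2}$ in both designs. Lemma 4 gives $EZ_+^2\le Cn^{-1/2}$, so
$$
\sum_iN(\varepsilon_i,t_i)\ge\frac{G_n(s)}{4L}-o_p(1),\qquad\text{where }G_n(s)=n^{-1}\sum_i(z_i^Ts)^2.
$$

*The quadratic form.* In design (G), (A3) gives $G_n(s)\ge\|s\|^2/L$. In design (S), write $s=(s_0,s_1^T)^T$. Then (A3) gives
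$$
G_n(s)\ge\|s_1\|^2/(2L)-s_0^2.
$$
For each $i$ choose $j(i)$ with $w_{ij(i)}\ge1/d$. The conditional densities are bounded, so $E\{(z_i^Ts)^2\mid\mathcal F_{-j(i)}\}\ge cs_0^2$. Apply Lemma 4 to $\xi_i=n^{-1}\{cs_0^2-(z_i^Ts)^2\}$ with $S_i=\{j(i)\}$. Its bound is $C/n$, so $G_n(s)\ge cs_0^2-o_p(1)$. A convex combination of the two inequalities yields $G_n(s)\ge c\|s\|^2-o_p(1)$, with $c$ independent of $s$.

*Conclusion.* On the ball $\|s\|\le B$, the function $\sum_iN(\varepsilon_i,t_i)$ has Lipschitz constant at most
$$
Cn^{-1/2}\,\#\{i:|\varepsilon_i|\le CBn^{-1/2}\}=O_p(1).
$$
Using finite nets, the pointwise lower bound therefore holds uniformly on this ball. Thus
$$
\inf_{\|s\|=B}\Lambda(s)\ge cB^2-B\|\Xi\|-o_p(1).
$$
For large $B$ and $n$, this is positive with probability close to one. Since $\Lambda$ is convex and $\Lambda(0)=0$, all its minimizers then lie in the ball. ∎

### A.4 Proof of Theorem 2.3

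Let $k\ne l$ and fix $B$. In this proof $C$ may depend on $B$, and $n$ is large.

*Step 1: a nonrandom pilot.* Take a nonrandom $\gamma=(\gamma_k,\gamma_l)$ with $\|\gamma\|\le Bn^{-1/2}$. Put $e_{ik}=\varepsilon_{ik}-z_i^T\gamma_k$, and define $e_{il}$ in the same way.

In design (S), let $g_k$ be the value of $h_k$ when $\tilde\theta_k=\theta_k^*+\gamma_k$, and likewise for $g_l$. In design (G), let $g_k=n^{2/3}\nu_k/\nu_l$ and $g_l=n^{2/3}\nu_l/\nu_k$. Define
$$
\xi_{ij}^{kl}=g_k^{-1}D_{kl}(e_{ik},e_{jl};g_kw_{ij})\ge0,\qquad A_{kl}(\gamma)=n^{-1}\sum_{i\ne j}\xi_{ij}^{kl},
$$
and the same quantities with $k$ and $l$ exchanged. By (2.7),
$$
\hat A_{kl}=\{1+O(1/n)\}A_{kl}(\tilde\gamma),\qquad\text{where }\tilde\gamma_k=\nu_k(\tilde\theta_k-\theta_k^*), \tag{A.3}
$$
and similarly for $\hat A_{lk}$.

*Step 2: bias.* We first check that
$$
|g_k-\lambda_k|\,w_{ij}\le Cr_n. \tag{A.4}
$$
This is immediate in design (G). In design (S) there are two cases. If the bandwidth is not truncated, then $|g_k-\lambda_k|\le Bn^{-1/2}\le Br_n$. If it is truncated, then $g_k=n^{-1/3}$ and $|\lambda_k|\le2n^{-1/3}$. Theorem 2.1 then gives $|\lambda_1|\le Cn^{-1/3}$, so $r_n\ge cn^{-1/3}$, and (A.4) follows.

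In design (S), Theorem 2.1 also gives $|g_k|\ge c\max(|\lambda_1|,n^{-1/3})$. Equivalently,
$$
(n|g_k|)^{-1}\le Cr_n^2. \tag{A.5}
$$

Apply Lemma 1 with $u=e_{ik}$, $v=e_{jl}$ and $b=g_kw_{ij}$, taking $-b'$ to be the coefficient of $Y_i$ in $e_{jl}$. Each of $u,v,q,b,b'$ is within $Cr_n$ of its value in (A.2). Hence $1-bb'\ge1/(2L)$, and $V$ is also within $Cr_n$ of its value there. Since $\rho_l$ and $f_i$ are Lipschitz,
$$
\big|E(\xi_{ij}^{kl}\mid\mathcal F_{-ij})-w_{ij}M_{ij}^{kl}\big|\le Cw_{ij}r_n. \tag{A.6}
$$
Put $\bar w_{ij}=w_{ij}+w_{ji}$. Theorem 2.1 gives $R_{kl}w_{ij}M_{ij}^{kl}=w_{ji}M_{ji}^{lk}$ and $0<R_{kl}\le C$. Therefore
$$
\big|E(R_{kl}\xi_{ij}^{kl}-\xi_{ji}^{lk}\mid\mathcal F_{-ij})\big|\le C\bar w_{ij}r_n,\qquad
E(\xi_{ij}^{kl}\mid\mathcal F_{-ij})\ge cw_{ij}. \tag{A.7}
$$

*Step 3: fluctuation.* Let $\Delta_{ij}$ be the sum of the absolute changes in $A_{kl}$ and $A_{lk}$ when $Y_i$ and $Y_j$ are replaced by 0. We claim that
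$$
n^{-1}\sum_{i\ne j}E\{(\xi_{ij}^{kl}+\xi_{ji}^{lk}+\bar w_{ij})\Delta_{ij}\}\le Cr_n^2. \tag{A.8}
$$

In design (S), only a bounded number of terms with nonzero weight involve $Y_i$ or $Y_j$. So $\Delta_{ij}\le Cr_n^2$ by (A.5). The claim follows from (A.6) and $\sum_{i,j}\bar w_{ij}=2n$.

In design (G) we have
$$
\xi_{ij}^{kl}\le Cn^{-2/3}I(|e_{ik}|\le Cn^{-1/3}).
$$
For fixed $b$, the value of $D_{kl}(u,v;b)$ is determined by $I(u\le0)$ and $I(u+bv\le0)$, because these indicators fix the sign of $v$ whenever they differ. Replacing $Y_i$ and $Y_j$ moves the residuals at the other sites by at most $C/n$. Hence the change in $A_{kl}$ is at most
$$
Cn^{-5/3}\Big[n+\sum_{i',j'}\big\{I(|e_{i'k}|\le C/n)+I(|e_{i'k}+g_kw_{i'j'}e_{j'l}|\le C/n)\big\}\Big],
$$
where the sum is over distinct $i',j'\notin\{i,j\}$. The same bounds hold with $k$ and $l$ exchanged.

By Lemma 5, $E\Delta_{ij}\le Cn^{-2/3}$. By the same lemma, the mean of $\Delta_{ij}$ multiplied by $I(|e_{ik}|\le Cn^{-1/3})$, or by $I(|e_{jl}|\le Cn^{-1/3})$, is at most $C/n$. So each expectation in (A.8) is at most $Cn^{-5/3}$, which proves the claim.

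*Step 4: the ratio.* Apply Lemma 4 with the sets $\{i,j\}$, first to $\pm n^{-1}(R_{kl}\xi_{ij}^{kl}-\xi_{ji}^{lk})$ and then to $-n^{-1}\xi_{ij}^{kl}$. By (A.7) and (A.8),
$$
E(R_{kl}A_{kl}-A_{lk})^2\le Cr_n^2,\qquad E(c-A_{kl})_+^2\le Cr_n^2.
$$
Let $\mathcal E(\gamma)$ be the event that $A_{kl}<c/2$ or $|A_{lk}/A_{kl}-R_{kl}|>tr_n$. By Markov's inequality,
$$
P\{\mathcal E(\gamma)\}\le C(t^{-2}+r_n^2).
$$

*Step 5: the actual pilot.* Let $p'$ be the dimension of $z_i$. Given $Y$, the vector $\tilde\gamma\in\mathbb R^{2p'}$ has a density bounded by $Cn^{p'}$. By Fubini's theorem,
$$
P\{\mathcal E(\tilde\gamma),\ \|\tilde\gamma\|\le Bn^{-1/2}\}
\le Cn^{p'}\int_{\|\gamma\|\le Bn^{-1/2}}P\{\mathcal E(\gamma)\}\,d\gamma
\le C(t^{-2}+r_n^2).
$$
Let $n\to\infty$, then $t\to\infty$, and finally $B\to\infty$, using Proposition 2.1. The factor in (A.3) changes the ratio by $O_p(1/n)$, which is negligible because $r_n\ge n^{-1/2}$. ∎

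### A.5 Proof of Theorem 2.4

In design (S), Proposition 2.1 gives $|h_1|=\max(|\lambda_1|,n^{-1/3})+O_p(n^{-1/2})$. So $\hat r_n/r_n\to1$ in probability in both designs.

By Theorem 2.3, with probability tending to one, $|\hat R_{k+1,k}-R_{k+1,k}|\le t_nr_n/2$ for all $k$. On this event, $|\hat R_{k+1,k}-1|$ is at most $t_nr_n/2$ for $k\notin\mathcal A$ and at least $3t_nr_n/2$ for $k\in\mathcal A$. This proves part 1.

For part 2, combine Theorem 2.3 with $\hat\lambda_l=O_p(|\lambda_1|+n^{-1/2})$. The last assertion holds because $(|\lambda_1|+n^{-1/2})r_n\le(|\lambda_1|/n)^{1/2}+n^{-5/6}$. ∎

### A.6 Proof of Theorem 2.5

We use two facts. First, let $F$ be bounded and let $dP_s$ be proportional to $e^{sF}dP$. Then $\frac d{ds}P_s(A)=\mathrm{Cov}_s(I_A,F)$. So if $\mathrm{Var}_sF\le v$ for all $s$ between $s_0$ and $s_1$,
$$
\mathrm{TV}(P_{s_0},P_{s_1})\le\tfrac12\sqrt v\,|s_1-s_0|. \tag{A.9}
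$$

Second, let $c_{ij}$ be the largest total variation distance between two conditional laws of $Y_i$ whose conditions differ only at site $j$. Theorem 2.1 of Wu (2006), with the trivial metric, shows that if $\max_i\sum_jc_{ij}\le1/2$, then every square-integrable $F$ satisfies
$$
\mathrm{Var}\,F\le2\sum_iE\,\mathrm{Var}(F\mid\mathcal F_{-i}). \tag{A.10}
$$
For any law of the form (2.5) on $[-1,1]^n$, (A.9) gives $c_{ij}\le|\vartheta|Hw_{ij}$. Thus (A.10) holds whenever $|\vartheta|H\le1/2$, whatever the $\phi_i$ are.

*The two laws.* Enlarge $H$ so that $H\ge K+1$. Let $\beta_k$ have intercept $a_k=-1+2k/(K+1)$ and all other entries zero. Let $P_0$ be the law of Appendix A.2.2 with $T_k=1$ and $\vartheta=\lambda$. Put
$$
r=\epsilon\,r_n(\lambda),\qquad\eta=2\max(|\lambda|,n^{-1/3}).
$$
Then $r\le\eta$ and $nr^2\eta=2\epsilon^2$. Choose $\lambda_*\le\vartheta_0$ and $n_0$ so that $2\eta\le\eta_0$.

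Let $\Gamma_k'$ be the operator with $\kappa_k'=\{1+rI(k>k_0)\}/\pi_i$. Apply Lemma 3 to $\varphi=\phi_i$, with these operators and this $\eta$. On $I_k$ we have $\phi_i=\Gamma_k\phi_i$, so
$$
\delta\le\max_k\|(\Gamma_k'-\Gamma_k)\phi_i\|_\infty\le Cr.
$$
The resulting correction $u_i$ is supported where $\phi_i\ge c$, and it satisfies
$$
|u_i|\le Cr,\qquad\int u_i^2\le Cr^2\eta,\qquad\mathrm{Lip}(u_i)\le C.
$$
For large $n_0$, therefore, $\phi_i'=\phi_i+u_i$ is a density with $\phi_i'/\phi_i\in[1/2,2]$ and with the same $\tau_k$-quantiles as $\phi_i$.

Let $P_1$ be the law (2.5) with the $\phi_i'$ and $\vartheta=\lambda$. Since $|\lambda|(1+r)\le\eta$, Lemma 2 shows that $P_1$ satisfies (2.1) with the stated $\lambda_k$. Conditions (A1) and (A2) follow as in Appendix A.2.2.

*Their distance.* Put $F=\sum_i\log(\phi_i'/\phi_i)(Y_i)$. For $0\le s\le1$, let $dP_s$ be proportional to $e^{sF}dP_0$. These laws join $P_0$ to $P_1$. Each has the form (2.5), with conditional densities bounded by $C$. By (A.10),
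$$
\mathrm{Var}_sF\le C\sum_i\int u_i^2\le Cnr^2\eta\le C\epsilon^2.
$$
Now (A.9) gives $\mathrm{TV}(P_0,P_1)\le C\epsilon$. ∎

### A.7 Proof of Proposition 2.2

Take $H$ and $\beta_k$ as in Appendix A.6. For the first bound, use the laws of Theorem 2.2 and $F=\frac12\sum_{i,j}\pi_iw_{ij}Y_iY_j$. By (A.10), $\mathrm{Var}\,F\le2nH^2$, and (A.9) applies.

In design (G), take $\pi_i=1$. All the $\phi_i$ then equal one density $\phi$, with mean $\mu$. Let $P^\vartheta$ have density proportional to $e^{\vartheta F}\prod_i\phi(y_i)$, where now
$$
F=\tfrac12\sum_{i,j}w_{ij}(y_i-\mu)(y_j-\mu).
$$
The conditional law of $Y_i$ is the tilt of $\phi$ by $\vartheta(U_i-\mu)$. For $|\vartheta|\le\vartheta_0/2$, Lemma 2 gives (2.1) with $\lambda_k=\vartheta T_k$ and intercept $a_k-\lambda_k\mu$. Conditions (A1) and (A2) and inequality (A.10) hold as before.

Put $v^2=E(U_1-\mu)^2$. By (A.10), $\mathrm{Var}\,U_1\le2/(n-1)$. The mean of a tilt of $\phi$ is 1-Lipschitz in the tilting parameter. So, by exchangeability,
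$$
|EU_1-\mu|=|EY_1-\mu|\le|\vartheta|v\le v/2.
$$
Hence $v^2\le2/(n-1)+v^2/4$, and $v^2\le3/(n-1)$. A second use of (A.10) gives $\mathrm{Var}\,F\le2nv^2\le12$. The result follows from (A.9). ∎
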